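# Covert Communication Over MACs with General Message Sets: A Dichotomy for Deterministic Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider covert communication over finite classical multiple-access channels (MACs) with general message sets and deterministic encoders, with either no secret keys or keys of vanishing rate. We ask for which assignments of messages to transmitters the capacity region has a formula with auxiliary random variables of bounded cardinality. For keys of vanishing rate we answer this for every assignment: a formula exists if and only if the multi-parent vertices of the message graph below each transmitter are nested. In that case we give a single-letter region, which is also the keyless region whenever its inequalities can be met strictly. For every other assignment we construct a one-parameter family of channels on fixed alphabets, for which such keys are useless and membership of one fixed rate tuple is undecidable. For these assignments neither region has a finite-letter formula with bounded auxiliary alphabets. In particular, a recently stated capacity theorem for classical-quantum MACs cannot hold for them.

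## I. Introduction

A transmission is covert if a warden cannot distinguish it from silence. Typically only $O(\sqrt n)$ covert bits can be sent in $n$ channel uses, both over point-to-point channels [2]–[4] and over MACs with independent messages [5]. Positive rates become possible when informative inputs can reproduce the warden's output under silence [4], [6]. ZivariFard and Wang [1] obtain such inputs through cooperation, by giving each transmitter an arbitrary subset of the messages. Their Theorem 3 states the keyless covert capacity region of classical-quantum MACs under deterministic encoding. It uses one auxiliary variable for each multi-parent vertex of a message graph, and a cardinality bound whose proof is omitted.

In this paper, we ask which message graphs admit any such formula. We call an assignment *layered* if no transmitter lies above two incomparable multi-parent vertices. For classical channels and deterministic encoders we prove two results.

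- For a layered assignment, the capacity region with keys of vanishing rate has a single-letter description with explicit cardinality bounds. Under a strict feasibility condition this is also the keyless region.
- For any other assignment, membership in either region is undecidable on fixed alphabets, and neither has a finite-letter description with bounded auxiliary alphabets.

The second case includes three transmitters with one common message per pair.

The mechanism is as follows. The receiver's rate constraints condition on one group of messages, and the warden's condition on another. When two such constraints are tight, they can prescribe the posteriors of a label given each of two independent signals. A multi-parent vertex supplies conditionally independent inputs, which lets the channel impose polynomial equations on a posterior. We prove that such equations can force a geometric distribution on infinitely many levels, and we run a counter machine along these levels.

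The closest work is [1], which builds on the MACs with common messages of Slepian and Wolf [7] and Han [8], and on the message graph of Gündüz and Simeone [9]. Our positive result follows the scheme and converse of [1], [9], and its main new step is the cardinality bound. Agarwal [10], crediting Tsitsiklis for the idea, used undecidability to exclude finite-letter formulas for channels with memory. Undecidability or uncomputability is also known for network coding [11] and Gaussian relay networks [12]. Single-letter descriptions without cardinality bounds appear in [13], [14]. Posteriors of independent signals are studied in [15], [16], and the rectangle inequality (8) below belongs to that theory. Forcing an infinite object by finitely many conditions is in the spirit of finitely forcible graphons [17].

*Notation:* Logarithms are to base 2, $[S]=\{1,\dots,S\}$, and complements are taken in $[S]$. For $\mathcal S\subseteq[S]$ we write $M_{\mathcal S}=(M_s)_{s\in\mathcal S}$ and $R_{\mathcal S}=\sum_{s\in\mathcal S}R_s$. Also, $x^+=\max(x,0)$.

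Section II states the problem and Section III defines layered assignments. Section IV gives the results, Section V gives examples, and Section VI concludes. The main proofs are in the appendices.

## II. Problem Statement

### A. Codes and Covertness

There are $S$ independent uniform messages and $T$ transmitters. Transmitter $t$ knows the messages indexed by $\mathcal I_t$. The sets $\mathcal I_t$ are nonempty, distinct, and cover $[S]$. We call them the *assignment*.

The channel $\mathcal N_{BE|X}$ is memoryless with finite alphabets. Its input is $X=(X_1,\dots,X_T)\in\mathcal X$, the receiver observes $B$, and the warden observes $E$. Each transmitter has an innocent symbol, and $\rho_0$ is the law of $E$ when all transmitters send theirs.

Each message $M_s$ may come with an independent uniform key $K_s$, known to the receiver and to the transmitters that know $M_s$. Write $\bar M_s=(M_s,K_s)$. Encoding is deterministic throughout: $X_t^n$ is a function of $\bar M_{\mathcal I_t}$. The receiver decodes all messages.

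**Definition 1 (Capacity Regions).** A tuple $R$ belongs to $\mathcal C_0$ if there are codes of length $n\to\infty$ such that
$$
\tfrac1n\log|\mathcal M_s|\to R_s,\qquad \tfrac1n\log|\mathcal K_s|\to0,\qquad \mathbb P\{\hat M_{[S]}\ne M_{[S]}\}\to0,\qquad \|p_{E^n}-\rho_0^{\otimes n}\|_1\to0 .
$$
It belongs to the keyless region $\mathcal C$ if this is possible with all $|\mathcal K_s|=1$.

Both regions are closed, by a diagonal argument. Covertness and continuity of entropy give
$$
H(E^n)=nH(\rho_0)+o(n),\qquad \sum_{i=1}^nH(E_i)=nH(\rho_0)+o(n). \tag{1}
$$

### B. Finite Formulas

**Definition 2 (Finite Formula).** For a given assignment, $\mathcal C$ has a *finite formula* if, for every choice of alphabets and innocent symbols, the set $\{(\mathcal N,R):R\in\mathcal C(\mathcal N)\}$ is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. The same definition applies to $\mathcal C_0$.

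This covers every region given by finitely many polynomial equations and inequalities in rates, probabilities and entropies, provided that the number of channel uses and the auxiliary alphabets are bounded in terms of the channel alphabets. Unions and intersections over auxiliary distributions are allowed, as are closures and convex hulls.

## III. Layered Message Hierarchies

As in [1, Sec. V] and [9], we complete the assignment with virtual transmitters. The vertex set $\mathcal V$ of the message graph consists of all nonempty intersections of one or more of the sets $\mathcal I_t$.

The *descendants* $\mathbb D_v$ of a vertex $v$ are the vertices strictly contained in it. Its *parents* are the minimal vertices strictly containing it. A vertex is *multi-parent* if it has at least two parents, or equivalently, if it is the intersection of two incomparable vertices.

**Definition 3 (Layered Assignment).** An assignment is *layered* if any two multi-parent vertices contained in the same $\mathcal I_t$ are nested.

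To each vertex attach $\tilde X_v=(U_v,X_v)$. Here $X_v=X_t$ if $v=\mathcal I_t$, and $X_v$ is constant if $v$ is virtual. The auxiliary variable $U_v$ is constant unless $v$ is multi-parent. A law is *admissible* if it has the form
$$
p(q)\prod_{v\in\mathcal V}p(\tilde x_v\mid \tilde x_{\mathbb D_v},q). \tag{2}
$$
Put $\tilde X(\mathcal S)=(\tilde X_v:v\subseteq\mathcal S)$ and
$$
I_E(\mathcal S)=I(\tilde X(\mathcal S);E\mid Q),\qquad I_B(\mathcal S)=I(X;B\mid\tilde X(\mathcal S^c),Q).
$$

## IV. Main Results

### A. Layered Assignments

**Theorem 1.** Suppose that the assignment is layered. Let $\mathcal R$ be the set of tuples satisfying
$$
I_E(\mathcal S)\le R_{\mathcal S}\le I_B(\mathcal S)\qquad\text{for all nonempty }\mathcal S\subseteq[S] \tag{3}
$$
for some admissible law with
$$
p_{E|Q=q}=\rho_0\ \text{ for all }q,\qquad |\mathcal U_v|\le|\mathcal X|+2^S,\qquad|\mathcal Q|\le2^{S+1}.
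$$
Then $\mathcal C\subseteq\mathcal C_0=\mathcal R$. If some such law and tuple satisfy all the inequalities (3) strictly, then $\mathcal C=\mathcal R$.

Theorem 1 is proved in Appendix A. Unlike the expression in [1, Theorem 3], the region (3) has a time-sharing variable and keeps the auxiliary variables in the lower bounds.

### B. Assignments That Are Not Layered

**Theorem 2.** Suppose that the assignment is not layered. Then there are a tuple $R^*\in\{0,1\}^S$ and classical channels $\mathcal N_\theta$, $\theta\in[0,1]$, on fixed finite alphabets, with the following properties.

1. The transition probabilities are affine in $\theta$ with rational coefficients, and $\rho_0$ is uniform.
2. $\mathcal C(\mathcal N_\theta)=\mathcal C_0(\mathcal N_\theta)$ for every $\theta$.
3. No algorithm decides, given an integer $m\ge0$, whether $R^*\in\mathcal C(\mathcal N_{2^{-m}})$.

**Corollary 1 (Dichotomy).** The region $\mathcal C_0$ has a finite formula if and only if the assignment is layered. If the assignment is not layered, $\mathcal C$ has no finite formula either.

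*Proof.* Theorem 1 covers the layered case. In the other case, a finite formula would make $\Theta=\{\theta:R^*\in\mathcal C(\mathcal N_\theta)\}$ definable. By Wilkie's theorem [18], every subset of $\mathbb R$ definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. The set $\{m:2^{-m}\in\Theta\}$ would then be finite or cofinite, and hence decidable. This contradicts Theorem 2. ∎

**Remark 1 (Classical-Quantum Channels).** A classical channel is a classical-quantum channel with diagonal outputs, and the region in [1, Theorem 3] is a finite formula. That theorem, with its extension in [1, Sec. V], therefore fails for some channel under every assignment that is not layered. Neither larger cardinality bounds nor different mutual information terms can repair it.

### C. Posteriors of Independent Signals

Theorem 2 rests on a problem that makes no reference to channels.

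**Definition 4 (Compatible Sets).** Let $\mathcal F$ and $\mathcal G$ be sets of distributions on a finite set $\mathcal L$. They are *compatible* if there are independent random variables $V,W$ and a jointly distributed label $\Lambda\in\mathcal L$ such that, almost surely,
$$
\mathbb P\{\Lambda=\cdot\mid V\}\in\mathcal F,\qquad \mathbb P\{\Lambda=\cdot\mid W\}\in\mathcal G .
$$

We call $\mathcal F$ *quadratic* if it is the projection, onto the first $|\mathcal L|$ coordinates, of the common zero set in some $[0,1]^d$ of finitely many polynomials of degree at most two.

**Theorem 3.** Suppose that the assignment is not layered. Let $\mathcal F,\mathcal G$ be quadratic, with integer coefficients in the case of $\mathcal F$. Then the channel constructed in Appendix B has $\mathcal C=\mathcal C_0$, and
$$
R^*\in\mathcal C\iff\mathcal F\text{ and }\mathcal G\text{ are compatible}.
$$
The tuple $R^*\in\{0,1\}^S$ depends only on the assignment.

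**Theorem 4.** For every deterministic two-counter machine there are quadratic sets $\mathcal F$ and $\mathcal G_\theta$, $\theta\in[0,1]$, such that $\mathcal F$ and $\mathcal G_{2^{-m}}$ are compatible if and only if the machine, started with counters $(m,0)$, never halts. One equation of $\mathcal G_\theta$ sets a coordinate equal to $\theta$. All other equations have fixed integer coefficients.

These theorems are proved in Appendices B and C.

*Proof of Theorem 2.* By Minsky [19, Ch. 14], there is a fixed two-counter machine for which halting from $(m,0)$ is undecidable. Apply Theorem 3 to the sets that Theorem 4 gives for this machine. Property 1 is immediate from the construction in Appendix B. ∎

## V. Examples

### A. Layered Assignments

The MAC with a helper, $\{1\},\{2\},\{1,2\}$, has no multi-parent vertex. An assignment with two transmitters has at most one. The eight-transmitter assignment of [1, Fig. 2] has two, and they are nested. Theorem 1 applies to all of these.

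### B. Pairwise Common Messages

For the assignment $\{1,2\},\{1,3\},\{2,3\}$, the vertices $\{1\}$ and $\{2\}$ are multi-parent and lie below the first transmitter. Here it is undecidable whether one covert bit per message per channel use is achievable.

The example $\{1,2,3\},\{2,3,4\},\{2,5\},\{3,6\}$ of [1, Sec. V] is not layered either, because of the vertices $\{2\}$ and $\{3\}$.

### C. Transmitters with Messages of Their Own

Suppose that each transmitter has a message known to no other, so that the sets $\mathcal I_t$ are pairwise incomparable. Then the assignment is layered exactly when, for each $t$, the sets $\mathcal I_t\cap\mathcal I_{t'}$ form a chain. Equivalently, for any two messages, the groups of transmitters that know them are nested or disjoint.

## VI. Conclusions

For classical MACs with deterministic encoders and keys of vanishing rate, the position of the multi-parent vertices decides whether the covert capacity region has a finite formula. The negative half also holds without keys and for classical-quantum channels.

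We have not proved Theorem 1 for quantum outputs, nor determined $\mathcal C$ for layered assignments when strict feasibility fails. Theorem 2 concerns exact membership rather than approximation. Stochastic encoders are not covered.

## Appendix A: Proof of Theorem 1

### A. Achievability

The following lemma combines standard superposition coding [20] and soft covering [21]. We state it in a form that also serves Appendix B.

**Lemma 1.** Fix any assignment, and let $\mathcal V$ be any family of nonempty subsets of $[S]$. Let $Q$ be finite, and let the variables $\tilde X_v$ take values in standard Borel spaces with a law of the form (2). Suppose that $X_t$ is a function of $\tilde X(\mathcal I_t)$ and that $p_{E|Q=q}=\rho_0$ for all $q$. If $R$ satisfies (3), then $R\in\mathcal C_0$. If it satisfies (3) strictly, then $R\in\mathcal C$.

*Proof.* For the first claim, fix $\eta>0$. Give $M_s$ rate $(R_s-\eta)^+$, and choose the key so that $\bar M_s$ has rate $R_s+\eta$. For the second claim, use the rates $R_s$ without keys, and let $\eta$ be the smallest slack in (3).

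*Codebook.* Draw $Q^n$ i.i.d. Proceeding upward through $\mathcal V$, draw one codeword $\tilde X_v^n$ for each value of $\bar M_v$. It is drawn memorylessly from the kernel in (2), given $Q^n$ and the corresponding codewords of the descendants. Two index tuples that agree exactly on $\mathcal S$ share $\tilde X^n(\mathcal S)$. Their remaining codewords are conditionally independent given this and $Q^n$.

*Decoding.* Using the keys, the receiver looks for the unique message tuple satisfying
$$
\log\frac{p(B^n\mid X^n)}{p(B^n\mid\tilde X^n(\mathcal S^c),Q^n)}\ge n\big(I_B(\mathcal S)-\eta/2\big)\quad\text{for all }\mathcal S\neq\emptyset .
$$
The true tuple passes with probability tending to one, by the law of large numbers. A tuple that is wrong exactly on $\mathcal S$ passes with probability at most $2^{-n(I_B(\mathcal S)-\eta/2)}$, by Markov's inequality. There are at most $2^{n(I_B(\mathcal S)-\eta)}$ such tuples, so the expected error vanishes.

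*Covertness.* For an index tuple $\bar m$, set $\psi_{\bar m}(e^n)=p(e^n|X^n(\bar m))/\rho_0^{\otimes n}(e^n)$ if its codewords satisfy
$$
p(e^n\mid\tilde X^n(\mathcal S),Q^n)\le2^{n(I_E(\mathcal S)+\eta/2)}\rho_0^{\otimes n}(e^n)\quad\text{for all }\mathcal S\ne\emptyset,
$$
and set $\psi_{\bar m}(e^n)=0$ otherwise. The expected discarded mass $\epsilon_n$ tends to zero. Let $\bar\psi$ be the average over $\bar m$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\|p_{E^n}-\rho_0^{\otimes n}\|_1\le2\epsilon_n+\Big(\sum_{e^n}\rho_0^{\otimes n}(e^n)\,\mathbb E\operatorname{Var}(\bar\psi(e^n)\mid Q^n)\Big)^{1/2}.
$$
Pairs of tuples that agree nowhere have zero conditional covariance. For a pair that agrees exactly on $\mathcal S\neq\emptyset$, conditioning on the shared codewords gives
$$
\sum_{e^n}\rho_0^{\otimes n}(e^n)\,\mathbb E[\psi_{\bar m}\psi_{\bar m'}]\le2^{n(I_E(\mathcal S)+\eta/2)}.
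$$
Such pairs form a fraction at most $2^{-n(I_E(\mathcal S)+\eta)+o(n)}$ of all pairs. Hence the variance term vanishes.

Some realization of the codebook is therefore both reliable and covert. For the first claim, let $\eta\to0$. ∎

Lemma 1 gives $\mathcal R\subseteq\mathcal C_0$. If a strictly feasible point exists, time-share any point of $\mathcal R$ with an arbitrarily small fraction of it. This makes (3) strict, and so $\mathcal R\subseteq\mathcal C$.

### B. Cardinality Bound

This is the only step that uses the layered property.

**Lemma 2.** For a layered assignment, every finite admissible law with constant $Q$ can be replaced by one with $|\mathcal U_v|\le|\mathcal X|+2^S$, without changing $p_X$ or any $I_E(\mathcal S)$ or $I_B(\mathcal S)$.

*Proof.* Fix a multi-parent vertex $v$. Let $\mathcal P$ be the set of vertices containing $v$, and let $\mathcal O=\mathcal V\setminus\mathcal P$. Every multi-parent descendant of a vertex in $\mathcal P$ is comparable with $v$, so it lies in $\mathcal P\cup\mathbb D_v$. Hence the kernels of the vertices in $\mathcal P$ depend on $\tilde x_{\mathcal O}$ only through $z=\tilde x_{\mathbb D_v}$ and $x_{\mathcal O}$. That is,
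$$
p(x_{\mathcal P}\mid\tilde x_{\mathcal O})=\sum_{\tilde x_v}p(\tilde x_v\mid z)\,p(x_{\mathcal P}\mid\tilde x_v,z,x_{\mathcal O}). \tag{4}
$$

For each $z$ we change $p(\cdot\mid z)$ and keep all other kernels. Preserving (4) takes at most $|\mathcal X|$ linear equations, which imply normalization. It preserves the law of $(\tilde X_{\mathcal O},X)$. Hence it preserves $p_X$, and also $H(B|\tilde X(\mathcal S))$ and $H(E|\tilde X(\mathcal S))$ whenever $v\not\subseteq\mathcal S$.

If $v\subseteq\mathcal S$, the law of $X$ given $\tilde X(\mathcal S)$ does not involve the kernel of $v$. The two conditional entropies are then linear in that kernel. Preserving the contribution of $z$ to all of them takes $2^S$ further equations.

This linear system has a nonnegative solution with at most $|\mathcal X|+2^S$ nonzero entries. Relabel $U_v$ by the index of the entry. The relabeling depends on $z$, which is harmless because every kernel and every conditioning that involves $\tilde X_v$ also involves $z$. No other alphabet changes, so we can treat the multi-parent vertices in turn. ∎

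### C. Converse

Take codes achieving $R\in\mathcal C_0$. At time $i$, use the actual inputs, and set $U_v=\bar M_v$ for each multi-parent $v$.

This law is admissible with constant $Q$. To see this, fix $v$ and let $w$ be the union of its multi-parent descendants. Every vertex incomparable with $v$ meets $v$ inside $w$. Given $\bar M_w$, the pair $(\tilde X_v,\tilde X_{\mathbb D_v})$ is therefore independent of the variables at all vertices incomparable with $v$. Since $\bar M_w$ is a function of $\tilde X_{\mathbb D_v}$, the chain rule along any order extending inclusion gives (2).

Let $I_{B,i}$ and $I_{E,i}$ be the quantities for this law. Then
$$
\begin{aligned}
nR_{\mathcal S}&\overset{(a)}\le I(M_{\mathcal S};B^n\mid\bar M_{\mathcal S^c},K_{\mathcal S})+o(n)\overset{(b)}\le\sum_iI_{B,i}(\mathcal S)+o(n),\\
nR_{\mathcal S}&\overset{(c)}\ge H(E^n)-\sum_iH(E_i\mid\bar M_{\mathcal S})-o(n)\overset{(d)}\ge\sum_iI_{E,i}(\mathcal S)-o(n),
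\end{aligned}
$$
where

- (a) is Fano's inequality;
- (b) holds because the channel is memoryless and $\tilde X_i(\mathcal S^c)$ is a function of $\bar M_{\mathcal S^c}$;
- (c) uses $I(\bar M_{\mathcal S};E^n)\le H(\bar M_{\mathcal S})=nR_{\mathcal S}+o(n)$;
- (d) uses (1) and the fact that $\tilde X_i(\mathcal S)$ is a function of $\bar M_{\mathcal S}$.

Apply Lemma 2 at each time. By Carathéodory's theorem, the time average of the $2(2^S-1)$ mutual informations is a convex combination of their values at no more than $2^{S+1}$ times. At each of these times, $\|p_{E_i}-\rho_0\|_1\le\|p_{E^n}-\rho_0^{\otimes n}\|_1$. The weights and kernels now lie in a fixed compact set, and a limit point shows that $R\in\mathcal R$. ∎

## Appendix B: Proof of Theorem 3

### A. The Channel

Choose incomparable multi-parent vertices $a,b\subseteq\mathcal I_{t_0}$. Write $a=a'\cap a''$ and $b=b'\cap b''$ as intersections of incomparable vertices. In particular $|a^c|\ge2$. Define
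$$
R^*_s=\mathbb 1\{s\notin a\cap b\}.
$$
Let $F_k$ and $G_k$ be the polynomials describing $\mathcal F$ and $\mathcal G$, in a common number $d$ of variables. Choose bi-affine $\hat F_k,\hat G_k$ with $\hat F_k(\xi,\xi)=F_k(\xi)$ and $\hat G_k(\xi,\xi)=G_k(\xi)$, where each $\hat F_k$ has integer coefficients.

*Inputs.* There are six shared symbols, each with a home vertex.

| Symbol | Alphabet | Home |
|---|---|---|
| $f_a$ | $\{0,1\}^{a\setminus b}$ | $a$ |
| $f_b$ | $\{0,1\}^{b\setminus a}$ | $b$ |
| $\alpha',\alpha''$ | $\{0,1\}^d$ | $a',a''$ respectively |
| $\beta',\beta''$ | $\{0,1\}^d$ | $b',b''$ respectively |

Transmitter $t$ sends a copy of each shared symbol whose home is contained in $\mathcal I_t$. The channel reads each symbol from one fixed copy. An input is *faulty* if two copies of some symbol differ.

Transmitter $t$ also sends a word $c_t\in\{0,1\}^{|a^c|-1}$. Transmitter $t_0$ further sends a label $\Lambda\in\mathcal L$, a dither $\kappa\in\mathbb Z_{2L}$ with $L$ fixed below, and a switch $\chi\in\{0,1\}$. The innocent input has all shared symbols equal to zero and $\chi=0$, with the other components fixed arbitrarily.

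*Tests.* Let $(h_i)$ list the integer-valued functions
$$
\alpha'_l-\mathbb 1\{\Lambda=l\}\ \ (l\in\mathcal L),\qquad \alpha'_l-\alpha''_l\ \ (l\in[d]),\qquad \hat F_k(\alpha',\alpha'').
$$
Let $(g_i)$ be the corresponding list for $\beta',\beta''$ and $\hat G_k$. Let $L$ be an integer bounding all $|h_i|$ and $|g_i|$. For the family $\mathcal G_\theta$, one $L$ serves every $\theta$.

*Receiver.* The output is $B=(f_a,\bigoplus_tc_t,Y)$. If $\chi=1$, the channel draws a uniform test index $I$ and a uniform $J\in\{0,\dots,2L-1\}$, and sets
$$
Y=\big(I,\ J+\kappa\bmod 2L,\ \mathbb 1\{J<L+h_I\}\big).
$$
If $\chi=0$, then $Y$ is uniform on the same product alphabet $\mathcal Y$. In both cases
$$
H(Y\mid X=x)=\log|\mathcal Y|-\chi. \tag{5}
$$

*Warden.* The output is $E=(E',E'',Z)$. The bit $E'$ equals 1 on faulty inputs and is an independent fair bit otherwise. If $\chi=1$, then $E''=f_b$, and $Z$ consists of a uniform test index $I'$ and a bit of mean $\frac12+\frac{g_{I'}}{2L}$. If $\chi=0$, then $(E'',Z)$ is uniform. Thus $\rho_0$ is uniform.

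### B. Keys of Vanishing Rate Do Not Help

In a non-faulty slot with $\chi=0$, the warden's output has law $\rho_0$ whatever the words $c_t$ are. Any transmitter can send a noiseless bit through $\bigoplus_tc_t$ in such a slot.

Take codes achieving $R\in\mathcal C_0$, fix $\eta>0$, and consider new messages with $2^{n(R_s+\eta)+o(n)}$ values. Divide each by $|\mathcal M_s||\mathcal K_s|$. The remainder is uniform up to vanishing total variation, and we use it as $(M_s,K_s)$. We send the quotients and the keys in $\lceil2S\eta n\rceil$ additional slots with $\chi=0$.

This keyless code achieves the rates $(R_s+\eta)/(1+2S\eta)$. Letting $\eta\to0$ gives $\mathcal C=\mathcal C_0$. The argument also shows that the region is unchanged if, as in [1], one prescribes the sizes $\lfloor2^{nR_s}\rfloor$ and then takes the closure.

### C. Achievability

Suppose that $(V,W,\Lambda)$ witnesses compatibility. We may take $V$ and $W$ to be the posteriors themselves. Let $\xi(V)\in[0,1]^d$ be the lexicographically smallest common zero of the $F_k$ that projects to $V$.

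We apply Lemma 1 with $\mathcal V$ the family of singletons, that is, with independent auxiliary variables $U_s$. For $s\in a\cap b$, let $U_s$ be constant. Every other $U_s$ contains a fair bit, a uniform word in $\{0,1\}^{|a^c|-1}$, and several uniform variables on $[0,1)$, all independent. Fix $s_1\in a\setminus b$ and $s_2\in b\setminus a$. Put $V$ into $U_{s_1}$, and put $W$ and a uniform $\kappa$ into $U_{s_2}$.

Set $\chi=1$ and form the remaining inputs as follows, using each uniform variable at most once.

- The fair bits form $f_a$ and $f_b$.
- The word of $U_s$ is added into $c_t$ by one transmitter that knows message $s$.
- The label is drawn from $p_{\Lambda|VW}$, using as randomness the sum modulo 1 of a uniform variable of $U_{s_1}$ and one of $U_{s_2}$.
- The vectors $\alpha'$ and $\alpha''$ are drawn with mean $\xi(V)$, using uniform variables of a message in $a'\setminus a$ and of a message in $a''\setminus a$, respectively.
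- The vectors $\beta'$ and $\beta''$ are drawn in the same way from $W$ and the $G_k$.

No input is faulty. Given $(U_s)_{s\in a}$, the label has law $V$, and $\alpha',\alpha''$ are independent with mean $\xi(V)$. So every $h_i$ has conditional mean zero, and $Y$ is uniform given $(U_s)_{s\in a}$. Likewise $Z$ is uniform given $(U_s)_{s\in b}$, and hence $p_E=\rho_0$.

It suffices to check (3) for nonempty $\mathcal S$ disjoint from $a\cap b$. The three components of each output are driven by independent components of the $U_s$. Using (5), we obtain
$$
\begin{aligned}
I_E(\mathcal S)&\le|\mathcal S\cap b|+\mathbb 1\{\mathcal S\not\subseteq b\}\le|\mathcal S|,\\
I_B(\mathcal S)&\ge|\mathcal S\cap a|+|a^c|-1+\mathbb 1\{a^c\subseteq\mathcal S\}\ge|\mathcal S| .
\end{aligned}
$$
Therefore $R^*\in\mathcal C_0$.

### D. Converse

Take codes achieving $R^*\in\mathcal C_0$. Let $V=M_{a\setminus b}$ and $W=M_{b\setminus a}$. Let $Q$ consist of a uniform time, all the keys, and $M_{a\cap b}$. Channel variables below refer to this random time. The probability $\epsilon_n$ of a faulty input tends to zero, because $\mathbb P\{E'=1\}=(1+\epsilon_n)/2$.

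*Step 1: A shared symbol with home $v$ equals a function of $(M_v,Q)$ with probability $1-o(1)$.*

Note that $v\supseteq a\cap b$. Resample the messages outside $v$ one at a time. Each of them is unknown to some transmitter that sends a copy of the symbol. So the symbol does not change unless one of at most $S+1$ inputs is faulty.

Thus two conditionally independent versions of the symbol, given $(M_v,Q)$, agree with probability at least $1-(S+1)\epsilon_n$. Its most likely value given $(M_v,Q)$ is correct with at least this probability.

*Step 2: The tests vanish conditionally.*

Fano's inequality for $M_{a^c}$, given $M_a$ and the keys, together with (5) yields
$$
|a^c|-o(1)\le H(f_a|V,Q)+|a^c|-1+H(Y|V,Q)-\log|\mathcal Y|+\mathbb P\{\chi=1\}.
$$
By Step 1, $H(f_a|V,Q)\to0$. Hence $\mathbb P\{\chi=1\}\to1$ and $H(Y|V,Q)\to\log|\mathcal Y|$.

The messages $M_b$ and the keys have total entropy $n|b\setminus a|+o(n)$. So (1) gives
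$$
|b\setminus a|+o(1)\ge\log|\mathcal E|-H(E|W,Q)\ge|b\setminus a|-H(E''|W,Q)+\log|\mathcal Z|-H(Z|W,Q).
$$
Here $H(E''|W,Q)\to0$, by Step 1 and because $\mathbb P\{\chi=1\}\to1$. Hence $H(Z|W,Q)\to\log|\mathcal Z|$.

Given $(V,Q)$ and $I=i$, the last bit of $Y$ has mean $\frac12+\frac1{2L}\mathbb E[\chi h_i|V,Q]$, and the analogous formula holds for $Z$. Pinsker's inequality now gives
$$
\mathbb E\big|\mathbb E[h_i|V,Q]\big|\to0,\qquad\mathbb E\big|\mathbb E[g_i|W,Q]\big|\to0\qquad\text{for all }i. \tag{6}
$$

*Step 3: Passing to the limit.*

Since $a'\cap a''=a$, the functions that approximate $\alpha'$ and $\alpha''$ in Step 1 are independent given $(V,Q)$. Put
$$
\xi=\mathbb E[\alpha'|V,Q],\qquad \pi_V=\mathbb P\{\Lambda=\cdot\mid V,Q\}.
$$
By (6), the following tend to zero in mean: $\xi-\mathbb E[\alpha''|V,Q]$, each $F_k(\xi)$, and each $\xi_l-\pi_V(l)$ for $l\in\mathcal L$. By compactness of $[0,1]^d$, the set $\mathcal F$ is nonempty and $\mathbb E\operatorname{dist}(\pi_V,\mathcal F)\to0$. The same holds for $\pi_W$ and $\mathcal G$.

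For each $n$, condition on a value of $Q$ for which the sum of the two expected distances is at most its average. Then $\pi_V$ and $\pi_W$ are independent. Take a weak limit point of the laws of $(\pi_V,\pi_W,\Lambda)$.

In the limit, $\pi_V\in\mathcal F$ and $\pi_W\in\mathcal G$ almost surely, and they remain independent. For continuous $\phi$, the identities
$$
\mathbb E\big[\phi(\pi_V)\big(\mathbb 1\{\Lambda=l\}-\pi_V(l)\big)\big]=0
$$
persist, as do those for $\pi_W$. So each of $\pi_V,\pi_W$ is the posterior of $\Lambda$ given itself. Hence $\mathcal F$ and $\mathcal G$ are compatible. ∎

## Appendix C: Proof of Theorem 4

### A. Forcing a Geometric Distribution

Let $r=1/8$. Let $N$ have the law $\mathbb P\{N=i\}=(1-r)r^i$ for $i\ge0$, and put $\gamma=r^N$. Then $\mathbb E\gamma=1/(1+r)$ and $\sigma:=\mathbb E\gamma^2=64/73$.

**Lemma 3.** Let $p,q\in[0,1]$ be independent random variables with $\mathbb Ep^2+\mathbb Eq^2=2\sigma$. Suppose that a jointly distributed real variable $D$ satisfies
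$$
\mathbb P\{D\ge0|p\}=p,\quad\mathbb P\{D>0|p\}=rp,\quad\mathbb P\{D\le0|q\}=q,\quad\mathbb P\{D<0|q\}=rq .
$$
Then $p$ and $q$ both have the law of $\gamma$.

*Proof.* From $\mathbb Ep+r\mathbb Eq=1=r\mathbb Ep+\mathbb Eq$ we get $\mathbb Ep=\mathbb Eq=\mathbb E\gamma$. Define $\Phi_p(t)=\mathbb E(t-p)^+$ and $\Delta_p=\Phi_p-\Phi_\gamma$, and similarly for $q$. Then $\Delta_p(1)=\Delta_q(1)=0$. Since $\int_0^1\Phi_p=\frac12\mathbb E(1-p)^2$, we also have
$$
\int_0^1(\Delta_p+\Delta_q)=0 .
$$

For $m\ge1$, the convex function $\Phi_\gamma$ coincides on $J_m=[r^m,r^{m-1}]$ with
$$
\ell_m(t)=r^mt-\frac{r^{2m}}{1+r}.
$$
Hence $\ell_m\le\Phi_\gamma$ everywhere, and $\Delta_p$ is convex on $J_m$. Define the excesses and deficits
$$
e^p_m=\Delta_p(r^m)^+,\qquad d^p_m=\Big(-\min_{J_m}\Delta_p\Big)^+,
$$
so that $e_0^p=0$. Define $e_m^q,d_m^q$ likewise, and put
$$
\bar e=\sum_{m\ge1}r^m(e^p_m+e^q_m),\qquad\bar d=\sum_{m\ge1}r^m(d^p_m+d^q_m).
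$$

*Deficits are bounded by excesses.* By convexity, the average of $\Delta_p$ over $J_m$ is at most $e^p_m+e^p_{m-1}-d^p_m/2$. The length of $J_m$ is proportional to $r^m$, and $\Delta_p+\Delta_q$ has integral zero. Hence
$$
\bar d\le2(1+r)\,\bar e. \tag{7}
$$

*Excesses are bounded by deficits.* Fix $m\ge1$ and let $t^*\in[0,1]$ be an $r^m$-quantile of $q$. Choose $\phi(q)\in[0,1]$ equal to 1 below $t^*$ and to 0 above $t^*$, with mean $r^m$. Let $A=\{p<r^m\}$. Using independence, and splitting according to whether $D\ge0$, we get
$$
r^m\,\mathbb P(A)=\mathbb E[\mathbb 1_A\,\phi(q)]\le\mathbb E[\mathbb 1_A\,p]+r\,\mathbb E[q\,\phi(q)]. \tag{8}
$$
This says that $\Phi_p(r^m)\le r\big(r^mt^*-\Phi_q(t^*)\big)$. Subtracting $\Phi_\gamma(r^m)=r^{2m+1}/(1+r)$ gives
$$
\Delta_p(r^m)\le r\delta,\qquad\text{where }\delta=\ell_m(t^*)-\Phi_q(t^*).
$$
If $\delta\le0$, then $e_m^p=0$. If $\delta>0$, there are two cases.

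- If $t^*\ge r^m$, then $\delta\le-\Delta_q(t^*)\le d^q_j$ for some $j\le m$.
- If $t^*<r^m$, write $r^m=(1-\lambda)t^*+\lambda r^{m-1}$, where $0<\lambda\le r$. Convexity of $\Phi_q-\ell_m$ gives $-d^q_m\le-(1-\lambda)\delta+\lambda e^q_{m-1}$.

In every case
$$
e^p_m\le\frac r{1-r}\Big(\sum_{j\le m}d^q_j+r\,e^q_{m-1}\Big),
$$
and the same holds with $p$ and $q$ exchanged. Multiply by $r^m$, sum over $m$, and use (7):
$$
\bar e\le\frac r{1-r}\Big(\frac{\bar d}{1-r}+r^2\bar e\Big)\le\frac17\Big(\frac{18}7+\frac1{64}\Big)\bar e\le\frac{\bar e}2 .
$$
Since $\bar e$ is finite, $\bar e=\bar d=0$. Thus $\Phi_p=\Phi_q=\Phi_\gamma$ on $(0,1]$, which determines the laws. ∎

### B. The Sets $\mathcal F$ and $\mathcal G_\theta$

Number the states of the machine $1,\dots,k$, with initial state 1. Following a standard encoding (see, for example, [22]), represent state $s$ with counters $n_1,n_2$ by
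$$
z=(s/k,\ 2^{-n_1},\ 2^{-n_2})\in[0,1]^3 .
$$
Each transition becomes a system of linear equations in $(z,z')$. It fixes the old and new state coordinates and leaves one counter coordinate unchanged. On the other counter coordinate it imposes $z_l=2z'_l$ for an increment, $z'_l=2z_l$ for a decrement, or $z_l=z'_l=1$ for a successful zero test.

For $z,z'\in[0,1]^3$, write $z\to z'$ if one of these systems holds. When $z$ encodes a configuration, $z\to z'$ holds exactly when $z'$ encodes its successor. Halting configurations have no successor. Put $z^0=(1/k,\theta,1)$.

The label is
$$
\Lambda=(D,\zeta,\omega,\nu)\in\{-1,0,1,2\}\times\{0,1\}^3\times\{0,1\}\times\{0,1\}.
$$
We say that a law $\pi$ of $\Lambda$ *stores* $z\in[0,1]^3$ *at* $c$ if
$$
\mathbb E_\pi\big[(\zeta,\omega)\,\mathbb 1\{D=c\}\big]=\pi(D=c)\,\big(z,\ \|z\|_2^2/3\big).
$$

A law $\pi$ belongs to $\mathcal F$ if, with $p=\pi(D\ge0)$:

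- $\pi(D\ge1)=rp$ and $\pi(D=2)=r^2p$;
- $\pi(\nu=1)=\frac12+\frac14(p^2-\sigma)$;
- $\pi$ stores $z$ at 0 and $z'$ at 1, for some $z\to z'$.

A law $\pi$ belongs to $\mathcal G_\theta$ if, with $q=\pi(D\le0)$:

- $\pi(D=-1)=rq$;
- $\pi(\nu=1)=\frac12-\frac14(q^2-\sigma)$;
- either (i) $q=1$ and $\pi$ stores $z^0$ at 0, or (ii) $r\,\pi(D\le1)=q$ and $\pi$ stores the same vector at 0 and at 1.

These conditions are built from polynomial equations by conjunction, disjunction, and existential quantification over $[0,1]$. Replace conjunctions by sums of squares and disjunctions by products. Then introduce a variable in $[0,1]$ for each monomial, defined by an equation of degree two. Finally, treat $\theta$ as the prescribed value of one further variable and clear denominators. This gives quadratic descriptions of the required form.

### C. An Infinite Run Gives Compatibility

Let $\theta=2^{-m}$ and suppose that $z^0\to z^1\to\cdots$ is infinite. Take $V=i$ and $W=j$ to be independent copies of $N$. Let $D$ equal
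$$
D^*=\max\{-1,\min\{2,\,j-i\}\}.
$$
Given $(i,j)$, draw $(\zeta,\omega)$ with mean $(z^j,\|z^j\|_2^2/3)$, and draw $\nu$ with mean $\frac12+\frac14(r^{2i}-r^{2j})$.

The posterior given $i$ has $p=r^i$, and it stores $z^i$ at 0 and $z^{i+1}$ at 1. It lies in $\mathcal F$. The posterior given $j$ has $q=r^j$ and stores $z^j$. It lies in $\mathcal G_\theta$, through (i) if $j=0$ and through (ii) otherwise.

### D. Compatibility Gives an Infinite Run

Let $\theta=2^{-m}$, and let $(V,W,\Lambda)$ witness compatibility. Let $p$ and $q$ be computed from the posteriors given $V$ and $W$, respectively. Computing $\mathbb P\{\nu=1\}$ through each signal gives $\mathbb Ep^2+\mathbb Eq^2=2\sigma$. By Lemma 3, $p=r^i$ and $q=r^j$, where $i=i(V)$ and $j=j(W)$ are independent copies of $N$.

Alternative (i) holds exactly when $j=0$, because (ii) forces $q\le r$. The definitions of $\mathcal F$ and $\mathcal G_\theta$ now show that $D$ and $D^*$ have the same conditional law given $V$, and also given $W$.

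*The label $D$ is determined.* For $c\in\{0,1,2\}$ and an integer $l\ge0$,
$$
\begin{aligned}
&\mathbb P\{i\ge l,\,D\ge c\}+\mathbb P\{j\ge l+c,\,D<c\}-\mathbb P\{i\ge l,\,j\ge l+c\}\\
&\qquad=\mathbb P\{i\ge l,\,j<l+c,\,D\ge c\}+\mathbb P\{i<l,\,j\ge l+c,\,D<c\}.
\end{aligned}
$$
The left side is unchanged when $D$ is replaced by $D^*$, and for $D^*$ the right side is zero. So the right side is also zero for $D$. Hence $D\ge c$ implies $j\ge i+c$ almost surely, that is, $D\le D^*$. The two variables have the same law, so $D=D^*$ almost surely.

*The run propagates.* We show by induction on $l$ that the run reaches $z^l$ and that, almost surely on $\{j=l\}$, the posterior given $W$ stores $z^l$ at 0. For $l=0$ this is alternative (i).

Assume the claim for $l$. The events $\{j=l,D=0\}$ and $\{i=l,D=0\}$ coincide and have positive probability. Let $z(V)$ be the vector stored at 0 by the posterior given $V$. Computing the mean of $(\zeta,\omega)$ on this event through each signal gives
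$$
\mathbb E[z(V)\mid i=l]=z^l,\qquad\mathbb E\big[\|z(V)\|_2^2\mid i=l\big]=\|z^l\|_2^2 .
$$
The conditional variance is zero, so $z(V)=z^l$ almost surely on $\{i=l\}$. By the definition of $\mathcal F$, the configuration $z^l$ has a successor $z^{l+1}$, and this successor is stored at 1.

The same mean and variance argument applies to the event $\{i=l,D=1\}=\{j=l+1,D=1\}$. It shows that, on $\{j=l+1\}$, the posterior given $W$ stores $z^{l+1}$ at 1. By (ii), it also stores $z^{l+1}$ at 0. This completes the induction, so the machine never halts. ∎
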